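\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\M}{\mathcal M}
\newcommand{\Sp}{\mathcal S}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Strong scattering control of spider diffusions]{Strong scattering control of spider diffusions and a sharp Dini condition for the existence of a driving noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

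\begin{abstract}
Walsh's spider with three or more rays cannot be driven by Brownian noise, and the scattering control problem has so far been posed in weak form. We give it a strong formulation. The noise is a Brownian motion whose local minima carry independent uniform marks. For bounded, uniformly elliptic, Lipschitz coefficients, which may depend on the ray and on the local time at the vertex, we prove strong existence and pathwise uniqueness under every piecewise constant control. If the volatility at the vertex is not controlled, we prove the same under every predictable control. The supremum of the reward over piecewise constant strong controls equals the value of the weak relaxed problem.

Some restriction on volatility control is needed whatever the noise. Consider the driftless spider with at least three rays, uniform spinning measure and squared volatility $1+\beta(t)\omega(x)$, where $\omega$ is continuous, concave and nondecreasing with values in $[0,1]$. A single separable filtered probability space carries these spiders for all continuous $\beta:[0,T]\to[0,1]$ if and only if $\int_0^1\omega(r)\,dr/r<\infty$.
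\end{abstract}

\maketitle

{\small\noindent\textbf{Key words:} Walsh spider, scattering control, pathwise uniqueness, strong formulation, non-Brownian filtrations, Dini condition.\\
\textbf{MSC2020 subject classifications:} 60H10, 60J55, 60G44, 93E20.}

\section{Introduction}

\subsection{General introduction}
A spider diffusion $X=(x,i)$ moves on a star made of $I$ half-lines. On the ray $i$, its distance $x$ to the vertex has drift $b_i$ and volatility $\sigma_i$. At the vertex it accumulates a local time $l$ and is scattered among the rays by a spinning measure $\Sp$. In the scattering control problem of Ohavi \cite{Oh}, an agent acts on these coefficients, all of which may depend on $l$. Ohavi proves a dynamic programming principle and characterizes the value function by an HJB system with the vertex condition
\[
\partial_lu(t,0,l)+\sup_{\vartheta}\Big\{\sum_{i}\Sp_i(t,l,\vartheta)\,\partial_xu_i(t,0,l)+h_0(t,l,\vartheta)\Big\}=0 .
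\]

In that work a control is a law on path space. In the strong formulation of a classical control problem, by contrast, the noise is fixed first and each control produces one trajectory. The first version of \cite{Oh} argues that only the weak formulation is available when $I\ge3$, because Walsh's process does not live in a Brownian filtration \cite{Ts}. This excludes Brownian noise, but it leaves a question open: \emph{is there one noise that drives all the controlled spiders?}

We attach an independent uniform mark to each local minimum of a Brownian motion $B$. The radial part of the spider solves a reflected It\^o equation driven by $B$. Each excursion is required to start at a local minimum of $B$ and to read its ray from the mark found there. For bounded and uniformly elliptic coefficients we prove three results.

\begin{enumerate}
\item The equation has a pathwise unique strong solution, which is stable under perturbation of the coefficients (Theorem \ref{th:wp}). The drift and the spinning measure are Lipschitz in the state and only predictable in time. The volatility satisfies a Dini condition at the vertex, strengthened to a H\"older condition when it depends on $l$.
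\item Under the Lipschitz assumptions of \cite{Oh}, piecewise constant controls on this noise give the same value as weak relaxed controls, even when the volatility is controlled (Theorem \ref{th:value}).
\item In a model problem with $I\ge3$, where the control changes the squared volatility at distance $x$ by at most $\omega(x)$, a separable noise that carries all continuous deterministic controls exists if and only if $\omega$ satisfies the Dini condition (Theorem \ref{th:dini}).
\end{enumerate}

The main difficulty is that the radial part is not autonomous. Two nearby solutions reach the vertex at different times, read different marks and leave on different rays. Their volatilities then differ by a quantity of order one, which creates further disagreements. Heuristically, after each ray is rescaled by its volatility, one unit of unmatched local time produces about $1/r$ unmatched excursions of height $r$. Each of them leaves a gap of size $r\omega(r)$, to be closed by more unmatched local time. The Dini condition says that the sum over dyadic scales converges. Section \ref{sec:wp} turns this count into a Lyapunov inequality.

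\subsection{Review of literature}
Walsh's process was introduced in \cite{Wal} and constructed in \cite{BPY}. Its stochastic calculus is developed in \cite{FS,IKPY}, and control problems with a fixed spinning measure are treated in \cite{KY}. Martinez and Ohavi \cite{MO} prove weak existence and uniqueness in law for Lipschitz coefficients depending on time and local time. Pathwise uniqueness fails for the equations of \cite{IKPY}, as is noted there. For two rays, strong solutions driven by Brownian motion go back to \cite{HS}; see \cite{BBKM} for a skewness depending on the local time. In \cite{BZZ,BP}, time-homogeneous spiders are represented as multi-parameter time changes of processes on the rays. The clocks of these representations depend on the spinning measure, whereas here the filtration is fixed in real time.

The noise we use is not new. Warren's noise of splitting \cite{War} attaches signs to the local minima of a Brownian motion. Le Jan and Raimond \cite{LR} use marked minima to construct the flows of Tanaka's equation. Hajri \cite{Ha} and Hajri and Raimond \cite{HR} extend this to Walsh's Brownian motion and to metric graphs. These are the closest predecessors of Theorem \ref{th:wp}. They concern constant coefficients, for which the motion near a vertex is an explicit function of the noise. Other countable random sets attached to a Brownian path are studied in \cite{VW}.

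Theorem \ref{th:dini} uses Tsirelson's inequality for two spiders in one filtration \cite{Ts,BEKSY}. In those works the two local times are singular because the driving martingales have correlation bounded away from one. Proposition \ref{pr:sing} allows the correlation to tend to one at the vertex at any non-Dini rate. Approximation of relaxed controls by chattering is classical \cite{ENJ}.

\subsection{Organization of the paper}
Section \ref{sec:form} states the results. Section \ref{sec:vertex} describes how solutions leave the vertex. Sections \ref{sec:wp}, \ref{sec:value} and \ref{sec:dini} prove the three theorems. The Appendix collects standard tools.

\section{Formulation of the problem and main results}\label{sec:form}

\subsection{Notations and definitions}
Let $I\ge2$, $[I]=\{1,\dots,I\}$ and $\mathcal N=\{\mathbf 0\}\cup((0,\infty)\times[I])$. For $X=(x,i)\in\mathcal N$ put $x^j=x\1_{\{i=j\}}$. The geodesic distance is $d(X,X')=\sum_j|x^j-x'^j|$. Filtrations satisfy the usual conditions.

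Let $Y\ge0$ be a continuous process. An excursion of $Y$ \emph{starts} at $g$ if $Y_g=0$ and $Y>0$ on some interval $(g,g+\eps)$. We write $g_t(Y)$ for the last zero of $Y$ in $[0,t]$, with value $0$ if there is none. If $Y$ is a semimartingale, then
\[
dL^Y=\1_{\{Y=0\}}\,dY
\]
is a nonnegative diffuse measure, equal to half the local time of $Y$ at $0$. We call it the \emph{flux} of $Y$.

Let $B$ be an $\F$-Brownian motion and $\M\subset(0,\infty)$ the countable set of times of its local minima. For rational $q\ge0$ put
\[
R^q_t=\big(B_t-\min_{[q,t]}B\big)\1_{\{t\ge q\}},\qquad L^q=L^{R^q},\qquad Z^q=\{t>q:R^q_t=0\}.
\]
Almost surely $\M\subset\bigcup_qZ^q$, and the excursions of $R^q$ start exactly at the points of $\M\cap Z^q$.

\begin{Definition}
Let $U:\M\to[0,1)$ be a random map. The pair $(B,U)$ is an \emph{$\F$-marked Brownian motion} if, for each $Y=R^q$ and each bounded $k(t,u)$ measurable for the product of the predictable and Borel $\sigma$-fields,
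\begin{equation}\label{eq:fair}
k\big(g_t(Y),U(g_t(Y))\big)\,Y_t-\int_0^t\Big(\int_0^1k(s,u)\,du\Big)dL^Y_s
\quad\text{is an $\F$-martingale.}
\end{equation}
The first term is understood to vanish when $Y_t=0$.
\end{Definition}

The \emph{canonical noise} is obtained by taking the marks independent and uniform given $B$. Its filtration is generated at time $t$ by $B|_{[0,t]}$ and the marks of $\M\cap[0,t)$. Lemma \ref{lm:marks} shows that it is a marked Brownian motion.

\subsection{The spider equation and the control problem}
Consider predictable random coefficients $\sigma_i(t,x,l)$, $b_i(t,x,l)$ and $\Sp(t,l)$, where $\Sp$ is a probability vector on $[I]$.

\medskip\noindent\textbf{Assumption $(\mathcal H_\omega)$.} There are a constant $K\ge1$ and a concave nondecreasing $\omega:\R_+\to\R_+$ with the following properties. We have $K^{-1}\le\sigma_i\le K$ and $|b_i|\le K$. The $b_i$ are $K$-Lipschitz in $(x,l)$, and $\sigma_i,\Sp$ are $K$-Lipschitz in $l$. Moreover
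\begin{align}
|\sigma_i(t,x,l)-\sigma_i(t,x',l)|&\le\omega(x+x')\,\frac{|x-x'|}{x+x'},\label{eq:D1}\\
|\sigma_i(t,0,l)-\sigma_i(s,0,l)|&\le\omega\big(\sqrt{|t-s|}\big),\label{eq:D2}
\end{align}
and one of the following alternatives holds:
\begin{itemize}
\item[(a)] $\int_0^1\omega(r)\,dr/r<\infty$, and $\sigma$ does not depend on $l$;
\item[(b)] $\omega(r)=O(r^\alpha)$ as $r\to0$, for some $\alpha>0$.
\end{itemize}
Condition \eqref{eq:D2} is the only regularity in time that is required. Set
\[
\gamma(t,l)=\Big(\sum_j\frac{\Sp_j(t,l)}{\sigma_j(t,0,l)}\Big)^{-1},\qquad
p_j(t,l)=\gamma(t,l)\frac{\Sp_j(t,l)}{\sigma_j(t,0,l)} .
\]
Let $P_j=p_1+\dots+p_j$ and $J_j=[P_{j-1},P_j)$. These intervals partition $[0,1)$.

\begin{Definition}\label{def:sol}
A \emph{solution of the spider equation} is a continuous adapted process $(X,l)$ in $\mathcal N\times\R_+$ such that, almost surely:
\begin{itemize}
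\item[(i)] $l$ is nondecreasing, $dl$ is carried by $\{x=0\}$, this set is Lebesgue null, and
\[
dx_t=\sigma_{i_t}(t,x_t,l_t)\,dB_t+b_{i_t}(t,x_t,l_t)\,dt+dl_t ;
\]
\item[(ii)] if an excursion of $x$ starts at $g$ and lies on the ray $j$, then $g\in\M$ and $U(g)\in J_j(g,l_g)$.
\end{itemize}
\end{Definition}

The marks are read through $p$ because excursions on a more volatile ray are higher, and so contribute more to $l$. Proposition \ref{pr:vertex} shows that the resulting spinning measure is $\Sp$.

We now recall the problem of \cite{Oh}. Fix $T>0$ and compact control sets $\mathcal B_1,\dots,\mathcal B_I,\mathcal O$.

\medskip\noindent\textbf{Assumption $(\mathcal H)$.} The deterministic functions $(\sigma_i,b_i,h_i)(t,x,l,\beta_i)$ and $(\Sp,h_0)(t,l,\vartheta)$ are bounded and continuous. They are Lipschitz in $(t,x,l)$, uniformly in $\beta_i\in\mathcal B_i$ and $\vartheta\in\mathcal O$. The $\sigma_i$ and $\Sp_i$ are bounded below by a positive constant. The terminal reward $\Phi:\mathcal N\times\R_+\to\R$ is bounded and continuous.

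\medskip
A \emph{relaxed action} is a family $a=(\mu^1,\dots,\mu^I,\nu)$ of probability measures on the control sets. Evaluating $\sigma_i^2,b_i,h_i$ at $a$ means averaging against $\mu^i$, and evaluating $\Sp,h_0$ means averaging against $\nu$.

An \emph{admissible rule} from $\xi=(t,X_t,l_t)$ consists of a filtered space, a predictable process of relaxed actions, and a continuous adapted $(X,l)$ starting from $\xi$. We require that $l$ be nondecreasing and grow only on the Lebesgue null set $\{x=0\}$, and that for each $j$
\begin{equation}\label{eq:mp}
x^j-\int\1_{\{x^j>0\}}b_j\,ds-\int\Sp_j\,dl\quad\text{be a martingale with bracket}\quad\int\1_{\{x^j>0\}}\sigma_j^2\,ds .
\end{equation}
This is the martingale problem of \cite{Oh}. For one implication, test with truncations of $x^j$ and $(x^j)^2$. For the other, apply It\^o's formula to $f(s,0,l)+\sum_j[f_j(s,x^j,l)-f(s,0,l)]$. The running reward and the value function are
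\[
\mathcal R_\theta=\int_t^\theta h_{i_s}\,ds+\int_t^\theta h_0\,dl_s,\qquad
u(\xi)=\sup_{\text{admissible rules}}\E\big[\mathcal R_T+\Phi(X_T,l_T)\big].
\]

A \emph{strong control} is a process with values in $\prod_i\mathcal B_i\times\mathcal O$ which is predictable for the canonical noise. It is \emph{elementary} if it is constant on the intervals $(\theta_k,\theta_{k+1}]$, with $\mathcal F_{\theta_k}$-measurable values. Here $t=\theta_0\le\theta_1\le\cdots$ are stopping times, almost surely equal to $T$ for large $k$.

\subsection{Main results}

\begin{Theorem}[Strong well-posedness]\label{th:wp}
Let $(B,U)$ be an $\F$-marked Brownian motion and assume $(\mathcal H_\omega)$. From every finite stopping time $\theta$ and every $\mathcal F_\theta$-measurable initial value, the spider equation has exactly one solution $(X,l)$. This solution satisfies \eqref{eq:mp}.

Let $(\sigma^n,b^n,\Sp^n)$ satisfy $(\mathcal H_\omega)$ with the same $K$, $\omega$ and alternative. Suppose that $\sigma^n\to\sigma$ uniformly in all variables. Suppose also that $b^n-b$ and $\Sp^n-\Sp$, evaluated along $(X,l)$, tend to zero on bounded time intervals in $dt\,d\P$-measure and in $dl\,d\P$-measure respectively. Then the solutions with the same initial value satisfy, for every $T$,
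\[
\sup_{t\le T}d(X^n_t,X_t)+\int_0^T|dl^n-dl|\longrightarrow0\quad\text{in probability.}
\]
\end{Theorem}

Under $(\mathcal H)$, constant controls satisfy $(\mathcal H_\omega)$ with $\omega$ linear. By concatenation, every elementary strong control therefore produces a unique trajectory. If $\sigma_i(t,0,l,\beta_i)$ does not depend on $\beta_i$, the theorem applies directly to \emph{every} strong control.

\begin{Theorem}[Equality of the strong and weak values]\label{th:value}
Under $(\mathcal H)$, for every $\xi$,
\[
u(\xi)=\sup_{\text{elementary strong controls}}\E\big[\mathcal R_T+\Phi(X_T,l_T)\big].
\]
\end{Theorem}

The next statement is the only one that uses results of \cite{Oh}, namely the continuity of $u$ and the weak dynamic programming principle.

\begin{Corollary}[Strong dynamic programming principle]\label{cr:dpp}
Under $(\mathcal H)$, for every stopping time $\theta$ of the canonical noise with values in $[t,T]$,
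\[
u(\xi)=\sup_{\text{elementary strong controls}}\E\big[\mathcal R_\theta+u(\theta,X_\theta,l_\theta)\big].
\]
\end{Corollary}

For the last theorem, let $\omega:\R_+\to[0,1]$ be continuous, concave and nondecreasing. We allow $\omega(0)>0$. Given $\beta\in\mathcal K:=C([0,T];[0,1])$, a \emph{$\beta$-spider} is a continuous adapted $(X,l)$ starting from $(\mathbf 0,0)$, with $l$ nondecreasing and growing only on $\{x=0\}$, such that
\[
x^j-l/I\ \text{ is a martingale for each }j,\qquad d\langle x\rangle_t=\big(1+\beta(t)\,\omega(x_t)\big)\,dt .
\]
No relation to a given Brownian motion is imposed. A probability space is \emph{separable} if its $L^1$ space is separable, as is the case when it is generated by countably many random variables.

\begin{Theorem}[The Dini condition is sharp for every noise]\label{th:dini}
Let $I\ge3$.
\begin{itemize}
\item[(i)] If $\int_0^1\omega(r)\,dr/r<\infty$, the canonical noise carries a $\beta$-spider for every $\beta\in\mathcal K$.
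\item[(ii)] If $\int_0^1\omega(r)\,dr/r=\infty$, then on any separable filtered probability space the set of $\beta$ for which a $\beta$-spider exists is meagre in $\mathcal K$.
\end{itemize}
\end{Theorem}

\begin{Remark}
The case $\omega\equiv1$ satisfies $(\mathcal H)$. So in general no separable noise realizes all the admissible rules of \cite{Oh}, although by Theorem \ref{th:value} one noise suffices to compute their value. We do not claim that the supremum in that theorem is attained. We also do not know whether (b) can be weakened to the Dini condition when $\sigma$ depends on $l$.
\end{Remark}

\section{Behaviour of the solutions at the junction point}\label{sec:vertex}

We write the proofs for the initial time $0$. They are the same for an initial stopping time.

\subsection{Marks and fluxes}

\begin{Lemma}\label{lm:marks}
Let $B$ be an $\F$-Brownian motion, and let $V(g)$, $g\in\M$, be independent and uniform given $\mathcal F_\infty$. Let $\mathbb G$ be generated at time $t$ by $\mathcal F_t$ and the marks of $\M\cap[0,t)$. Then $\F$-martingales are $\mathbb G$-martingales. Moreover, \eqref{eq:fair} holds in $\mathbb G$, with the marks $V$, for every $\F$-adapted $Y=\int H\,dB+L^Y\ge0$ with $H$ bounded whose excursions all start in $\M$.
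\end{Lemma}

\begin{proof}
It suffices to argue before augmenting $\mathbb G$. The marks known at time $t$ are the $V(g_s(R^q))$ with $q<s<t$ rational. Their conditional law given $\mathcal F_\infty$ depends only on $B|_{[0,t]}$. This gives the first assertion.

Let $f$ be bounded with $\int_0^1f=0$. Let $s<t$, write $g_t=g_t(Y)$, and let $d_s$ be the first zero of $Y$ in $[s,\infty)$. Averaging over the marks after $s$ gives
\[
\E\big[f(V(g_t))Y_t\mid\mathcal F_\infty\vee\mathcal G_s\big]=f(V(g_s))\,Y_{t\wedge d_s}.
\]
By optional stopping, the conditional expectation of this given $\mathcal G_s$ is $f(V(g_s))Y_s$. Adding constants, we obtain \eqref{eq:fair} for all $k=f(u)$. The balayage formula (T2), applied to $f(V(g_t))Y_t$ with $f>0$, extends it to $k=\kappa_tf(u)$ with $\kappa$ bounded and predictable. Linearity and a monotone class argument finish the proof.
\end{proof}

The following lemma is a form of the comparison theorem for local times; compare \cite{OR}.

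\begin{Lemma}\label{lm:flux}
Let $Y,Y'\ge0$ be continuous semimartingales and let $D\subset\{Y=Y'=0\}$ be predictable. Suppose that almost surely $\liminf_{t\downarrow g}Y'_t/Y_t\ge1$ whenever an excursion of $Y$ starts at $g\in D$. Then $\1_D\,dL^Y\le\1_D\,dL^{Y'}$. In particular, $\1_D\,dL^Y=0$ if no excursion of $Y$ starts in $D$.
\end{Lemma}

\begin{proof}
Fix $c\in(0,1)$ and put $W=cY-Y'$. No excursion of $W^+$ starts in $D$, so $\1_D(g_t(W^+))W^+_t$ vanishes identically. By (T2), $\1_D\,dW^+=0$. Hence $\1_D\,dW=-\1_D\,dW^-\le0$. Let $c\uparrow1$.
\end{proof}

\subsection{Stochastic integrals after a local minimum}
The next lemma is related to the Dvoretzky--Erd\H os test \cite{DE}.

\begin{Lemma}\label{lm:germ}
Let $H$ be bounded and predictable, and let $\upsilon\ge0$ be nondecreasing with $\int_0^1\upsilon(s)\,ds/s<\infty$. Almost surely, at every $g\in\M$ such that $|H_t|\le\upsilon(t-g)$ just after $g$,
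\[
\Big|\int_g^tH\,dB\Big|+(t-g)=o(B_t-B_g)\qquad(t\downarrow g).
\]
\end{Lemma}

\begin{proof}
Fix rationals $q<T$, and write $R=R^q$ and $g_t=g_t(R)$. It suffices to treat $g=g_T$. We call $t-g_t$ the age. Replace $H_t$ by $0$ when $|H_t|>\upsilon(t-g_t)$. This does not change the increments of $M=\int H\,dB$ on intervals where the integrand is unchanged. Put $\Xi_t=|M_t-M_{g_t}|+t-g_t$.

For $h>0$, let $\ell_h$ be the time spent in $[q,T]$ with age at most $2h$. Let $n_h$ be the number of excursions that reach age $h$ before $T$. The arcsine law gives $\E\ell_h\le C\sqrt h$, and $hn_h\le\ell_h$.

Apply Doob's inequality from the successive stopping times at which the age equals $\eps$, and let $\eps\to0$. Fatou's lemma gives
\[
\E\sum_e\sup|M_t-M_{g_t}|^2\le4\upsilon(2h)^2\,\E\ell_h .
\]
Here $e$ runs over the $n_h$ excursions above, and the supremum is over the times $t\le T$ of $e$ with age at most $2h$. By Cauchy--Schwarz,
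\[
\E\sum_e\sup\Xi\le C\big(\upsilon(2h)+\sqrt h\big).
\]

Fix $\delta>0$. Let $\tau_e$ be the first time of $e$ with age in $[h,2h]$ at which $\Xi\ge\delta R$. Let $E_h$ be the event that $\tau_e\le T$ for the excursion straddling $T$. Optional stopping gives
\[
\E[R_T\1_{E_h}]=\E\sum_eR_{\tau_e}\1_{\{\tau_e\le T\}}\le C\delta^{-1}\big(\upsilon(2h)+\sqrt h\big).
\]
This is summable over $h=2^{-k}$, and $R_T>0$ almost surely. Hence only finitely many $E_{2^{-k}}$ occur, so $\Xi<\delta R$ just after $g_T$.
\end{proof}

\begin{Proposition}\label{pr:vertex}
Under $(\mathcal H_\omega)$, every solution has the following properties almost surely.
\begin{itemize}
\item[(i)] At each $g\in\M$ with $x_g=0$, an excursion of $x$ starts. If $j$ is its ray, then $x_t\sim\sigma_j(g,0,l_g)(B_t-B_g)$ as $t\downarrow g$.
\item[(ii)] The measure $dl$ is carried by $\bigcup_qZ^q$, and
\[
\1_{Z^q}\,dl=\gamma(t,l_t)\1_{\{x=0\}}\,dL^q,\qquad dL^{x^j}=\Sp_j(t,l_t)\,dl .
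\]
\end{itemize}
In particular \eqref{eq:mp} holds.
\end{Proposition}

\begin{proof}
(i) By (T3), the $x^j$ are semimartingales whose fluxes add up to $dl$. Put $y_t=x_t/\sigma_{i_t}(g_t(x),0,l_t)$. Applying (T2) to each $x^j$ gives
\[
dy=(1+H)\,dB+O(1)\,dt+dL^y,\qquad
H_t=\1_{\{x_t>0\}}\Big(\frac{\sigma_{i_t}(t,x_t,l_t)}{\sigma_{i_t}(g_t(x),0,l_t)}-1\Big).
\]
Let $g\in\M$ with $x_g=0$. By (T4), $x_t\le(t-g)^{1/3}$ just after $g$. Then \eqref{eq:D1} and \eqref{eq:D2} give $|H_t|\le2K\omega((t-g)^{1/3})$. By Lemma \ref{lm:germ},
\[
y_t=(1+o(1))(B_t-B_g)+L^y_t-L^y_g .
\]
So $y>0$ just after $g$. Hence $L^y$ is constant there, and (i) follows.

(ii) No excursion of $x$ starts outside $\bigcup_qZ^q$, so Lemma \ref{lm:flux} gives the first claim. Put $D=Z^q\cap\{x=0\}$ and $k(t,u)=\sigma_j(t,0,l_t)\1_{J_j(t,l_t)}(u)$. Let $Y'$ be the first term of \eqref{eq:fair} for this $k$ and for $Y=R^q$.

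By (i), the processes $x^j$ and $Y'$ start excursions at the same points of $D$, and they are equivalent there. Lemma \ref{lm:flux}, used in both directions, and \eqref{eq:fair} give
\[
\1_D\,dL^{x^j}=\1_D\,dL^{Y'}=\sigma_jp_j\1_D\,dL^q=\gamma\Sp_j\1_D\,dL^q .
\]
Summing over $j$ gives the first identity, and the second follows.
\end{proof}

\section{Stability, pathwise uniqueness and strong existence}\label{sec:wp}

\subsection{The main estimate}
Consider two solutions $(X,l)$ and $(X',l')$ with the same noise and the same initial value. Their coefficients satisfy $(\mathcal H_\omega)$ with the same $K$, $\omega$ and alternative, and $|\sigma-\sigma'|\le\eta$ for a constant $\eta\in(0,1]$. We write $\mathsf s,\mathsf b,\mathsf S$ for the coefficients evaluated along the first solution, and use primes for the second.

Put $\chi_t=0$ if $g_t(x)=g_t(x')$ and the two solutions are on the same ray or both at the vertex. Put $\chi_t=1$ otherwise. Define
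\begin{gather*}
\rho=x+x',\qquad m=x\wedge x',\qquad\Lambda_t=\int_0^t|dl-dl'|,\qquad A_t=t+l_t+l'_t-2l_0,\\
\Delta_t=|x_t-x'_t|+\chi_tm_t+\Lambda_t+\int_0^t\chi\,ds,\\
\mathcal E_t=\int_0^t(1-\chi)|\mathsf b-\mathsf b'|\,ds+\int_0^t|\mathsf S-\mathsf S'|\,dl .
\end{gather*}
The process $\Delta$ is continuous, and $d(X,X')\le2\Delta$. Let $\theta_N=\inf\{t:A_t+\rho_t\ge N\}$ and $\Psi(v)=v\log(e+1/v)$.

\begin{Proposition}\label{pr:stab}
There are constants $C_N=C_N(K,\omega,I)$ and a function $\psi$, depending only on $\omega$ and with $\psi(0+)=0$, such that for every stopping time $\theta\le\theta_N$,
\[
\E\Delta_\theta\le C_N\Big(\psi(\eta)+\E\mathcal E_\theta+\E\int_0^\theta\Psi(\Delta)\,dA\Big).
\]
\end{Proposition}

\begin{proof}
We work on $[0,\theta_N]$, on the event $\rho_0<N$. Derivatives of functions of one variable are denoted by dots. On $(0,1]$ we replace $\omega$ by the majorant of Lemma \ref{lm:mod}. Put $\lambda=\eta$ in case (a) and $\lambda=\eta+\Lambda$ in case (b). In both cases
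\[
|\sigma_j(\cdot,\cdot,l_t)-\sigma'_j(\cdot,\cdot,l'_t)|\le K\lambda_t .
\]
Define
\[
\varpi(\lambda,r)=\frac{\lambda\,\omega(r)}{\lambda+\omega(r)},\qquad
\psi(\lambda)=\int_0^1\big(\lambda\wedge\omega(s)\big)\frac{ds}s,\qquad
\mathsf d=(1-\chi)|\mathsf b-\mathsf b'| .
\]
Then $\varpi\le\lambda\wedge\omega\le2\varpi$, and $\psi(0+)=0$ by dominated convergence. The function $\psi$ is subadditive, and $\psi\le C\Psi$ in case (b). Thus in both cases
\begin{equation}\label{eq:psi}
\lambda\le C_N\psi(\lambda),\qquad\psi(\lambda)\le\psi(\eta)+C\Psi(\Delta).
\end{equation}

\medskip\noindent\textbf{Step 1: a regularized distance.}
Let $r_0$ be small, with $2r_0\le1$ and $\omega(2r_0)\le1$. It will be fixed in Step 3. Constants $c,C,C_0,C_1$ do not depend on $r_0$ or $N$, while $C_N$ may depend on both. Let $r=r(\rho)$ be smooth, concave and nondecreasing, with $r=\rho$ on $[0,r_0]$ and $r\le2r_0$.

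In the spirit of \cite{Li}, we average the inverse volatility over a parabolic window. For a smooth probability density $\kappa$ supported in $(0,1)$, set
\[
a_j(t,r,l)=\int_0^1\frac{\kappa(s)\,ds}{\sigma_j((t-r^2s)^+,0,l)},
\]
and define $a'_j$ from $\sigma'$ in the same way. With $a=a_i(t,r,l)$ and $a'=a'_{i'}(t,r,l')$, put
\begin{gather*}
z=xa-x'a',\qquad w_1=r\,\varpi(\lambda,r),\qquad w_2=\chi\,\omega(r)\frac{xx'}\rho,\\
F=\sqrt{z^2+w_1^2+w_2^2},\qquad
\mathsf e=\omega(r)\Big(\chi+\frac{|z|}\rho\Big)+\varpi .
\end{gather*}
Since $K^{-1}\le a,a'\le K$, we have
\begin{equation}\label{eq:equiv}
\rho\le C(|z|+m),\qquad(1-\chi)|x-x'|\le C\big(|z|+(\lambda\wedge1)\rho\big).
\end{equation}
The first inequality shows that $F\ge c\rho\,\mathsf e$ when $\rho\le r_0$, and that $\mathsf e\le C_NF$ when $\rho\ge r_0$. Also $0<F\le C\rho$ when $\rho>0$.

Steps 2 and 3 take place on stochastic intervals where $\rho$ is bounded away from zero. On such an interval $d\Lambda=dl+dl'$. Moreover $\chi$ changes at most once, from $0$ to $1$, at a time when $m=0$, so it contributes no term to It\^o's formula. The dependence of $a_j$ on $l$ contributes no term either. To see this, mollify $a_j$ in $l$ and use $x^j\,dl=0$.

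\medskip\noindent\textbf{Step 2: the dynamics of $F$.}
Suppose first that $\rho\le r_0$, and put $\bar{\mathsf s}=\mathsf s+\mathsf s'$ and $\bar{\mathsf b}=\mathsf b+\mathsf b'$. The process $xa=\sum_jx^ja_j$ has volatility $\mathsf sa+x\bar{\mathsf s}\,\partial_ra$ and drift
\[
\mathsf ba+\mathsf s\bar{\mathsf s}\,\partial_ra+x\big(\partial_ta+\bar{\mathsf b}\,\partial_ra+\tfrac12\bar{\mathsf s}^2\partial_r^2a\big).
\]
Derivatives of $a$ fall on the averaging kernel and give kernels of integral zero. By \eqref{eq:D1} and \eqref{eq:D2}, the four quantities
\[
\mathsf sa-1,\qquad\rho\,\partial_ra,\qquad\rho^2\partial_ta,\qquad\rho^2\partial_r^2a
\]
are therefore $O(\omega(\rho))$. When $\chi=1$ this is $O(\mathsf e)$.

When $\chi=0$, each of them differs from its primed version by at most
\[
C\min\Big(\omega(\rho),\ \lambda+\omega(\rho)\frac{|x-x'|}\rho\Big),
\]
which is $O(\mathsf e)$ by \eqref{eq:equiv}. The factors $x/\rho$ and $\mathsf s$ differ from their primed versions by $O(|x-x'|/\rho+\lambda\wedge1)$. Multiplied by $\omega(\rho)$, this is again $O(\mathsf e)$. For either value of $\chi$ we also have $|\mathsf ba-\mathsf b'a'|\le C(\mathsf d+\mathsf e/\rho)$, because $\omega(\rho)\ge\rho$.

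Thus $z$ has volatility $O(\mathsf e)$ and drift $O(\mathsf e/\rho+\mathsf d)$. The same bounds hold for $w_1$ and $w_2$, by Lemma \ref{lm:mod}. The Hessian of the Euclidean norm is bounded by $1/F$, and $F\ge c\rho\,\mathsf e$. Hence
\begin{equation}\label{eq:inner}
|\operatorname{vol}F|\le C_0\mathsf e,\qquad\operatorname{drift}F\le C_0(\mathsf e/\rho+\mathsf d)\qquad(\rho\le r_0).
\end{equation}
For $r_0\le\rho\le N$, condition \eqref{eq:D1} is a Lipschitz bound and $\mathsf e$ is comparable to $\chi+|x-x'|+\lambda$. The same computation gives a bounded volatility and
\begin{equation}\label{eq:outer}
\operatorname{drift}F\le C_N(\chi+|x-x'|+\lambda+\mathsf d).
\end{equation}

It remains to compute the local time terms. On $\{x=0<x'\}$ we have $z\le-\rho/K$, $w_1\le\rho\,\omega(2r_0)$ and $w_2=0$. Proposition \ref{pr:vertex} and the inequality $\rho\dot r\le r$ give, on this set,
\[
dz=\Big(\sum_j\mathsf S_ja_j-x'\dot r\,\partial_ra'\Big)dl\ge\big(K^{-1}-C\omega(2r_0)\big)dl,\qquad
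dw_1\le C\omega(2r_0)\,dl .
\]
The set $\{x'=0<x\}$ is symmetric. For small $r_0$, the local time part of $dF$ is therefore at most $-d\Lambda/(2K)$.

\medskip\noindent\textbf{Step 3: absorbing the singular drift.}
For $M>0$, introduce the concave functions
\begin{gather*}
\phi_1(v)=M\int_0^{r_0}(v\wedge s)\frac{\omega(s)}{s^2}\,ds,\qquad
\phi_2(v)=M\int_0^{r_0}(v\wedge s)\frac{\omega(s)}s\,ds,\\
\phi_3(\lambda,v)=M\int_0^{r_0}(v\wedge s)\frac{\varpi(\lambda,s)}s\,ds,
\end{gather*}
and set
\[
\Gamma=F\,(1+\phi_1(\rho))+\chi\,\phi_2(m)+\phi_3(\lambda,\rho).
\]
Since $\omega(s)/\sqrt s$ is nonincreasing, $v\dot\phi_1(v)\le2M\omega(v)\1_{\{v\le r_0\}}$. For fixed $M$, the Dini condition shows that
\begin{equation}\label{eq:small}
\phi_1,\quad v\dot\phi_1,\quad\dot\phi_2,\quad\partial_v\phi_3,\quad\partial_\lambda\phi_3
\quad\text{tend uniformly to $0$ as $r_0\to0$.}
\end{equation}

Take these quantities at most $1$, and take $4K^3r_0\le1$. For $\rho<r_0$, the drift of $F(1+\phi_1)$ is
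\[
(1+\phi_1)\operatorname{drift}F+\dot\phi_1\bar{\mathsf s}\operatorname{vol}F+F\dot\phi_1\bar{\mathsf b}+\tfrac12F\ddot\phi_1\bar{\mathsf s}^2
\le C_1\Big(\frac{\mathsf e}\rho+\mathsf d\Big)-\frac M{K^2}\frac{\omega(\rho)F}{\rho^2},
\]
by \eqref{eq:inner}, with $C_1$ independent of $M$. The process $m$ has volatility at least $1/K$, and the local time of $x-x'$ enters $dm$ with a negative sign. For all $\rho>0$, the other two terms of $\Gamma$ thus have drifts at most
\[
\chi\Big(K-\frac M{2K^2}\frac{\omega(m)}m\1_{\{m<r_0\}}\Big)
\qquad\text{and}\qquad
2KM\psi(\lambda)-\frac{2M}{K^2}\frac\varpi\rho\1_{\{\rho<r_0\}} .
\]

Choose $M=4K^2C_1$. Since $|z|\le F$ and $\omega(\rho)/\rho\le\omega(m)/m$, the three negative terms absorb the three terms of $C_1\mathsf e/\rho$. The quantity $-C_1\chi\,\omega(m)m^{-1}\1_{\{m<r_0\}}$ is left over.

Now fix $r_0$ so small that the local time part of $d\Gamma$ is at most $-d\Lambda/(4K)$. This is possible by Step 2 and \eqref{eq:small}. Since $\omega(m)/m\to\infty$ as $m\to0$, the leftover term absorbs any multiple of $\chi$, at the price of a multiple of $\chi m$. With \eqref{eq:outer} and \eqref{eq:psi}, we obtain on $\{\rho>0\}$
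\begin{equation}\label{eq:off}
d\Gamma+\frac{d\Lambda}{4K}+\chi\,dt\le\zeta\,dB+C_N\big(\Delta+\psi(\lambda)+\mathsf d\big)dt,
\end{equation}
where $\zeta$, the volatility of $\Gamma$, is bounded.

\medskip\noindent\textbf{Step 4: the common zeros.}
The process $\Gamma$ is continuous, and $0\le\Gamma\le C_2\rho$ for a constant $C_2$. We first check that it is a semimartingale. Put $Y=2C_2\rho-\Gamma$, which is comparable to $\rho$. By \eqref{eq:off} and Tanaka's formula, there is a bounded $\tilde\zeta$ such that
\[
(Y_t-\eps)^+-\int_0^t\1_{\{Y>\eps\}}\tilde\zeta\,dB+C_Nt
\]
is nondecreasing for each $\eps>0$. Letting $\eps\to0$ shows that $Y$, and hence $\Gamma$, is a semimartingale.

We have $\Gamma\le\Gamma\wedge C_2x+\Gamma\wedge C_2x'$. By (T1), it suffices to bound the fluxes of these two processes on $\{\rho=0\}$. Suppose that an excursion of one of them starts at a time $g$ with $\rho_g=0$. Then $x$ or $x'$ starts an excursion at $g$, so $g\in\M$. By Proposition \ref{pr:vertex}(i) both do, and
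\[
xa\sim x'a'\sim B_t-B_g .
\]
Hence $F=o(B_t-B_g)$. Just after $g$, we have $\chi=1$ exactly when $U(g)\in\mathcal D_g$, where
\[
\mathcal D_t=[0,1)\setminus\bigcup_j\big(J_j(t,l_t)\cap J'_j(t,l'_t)\big),\qquad
|\mathcal D_t|\le C(\lambda_t+|\mathsf S_t-\mathsf S'_t|).
\]
Since $\phi_3\le M\psi(\lambda)\rho$, it follows that
\[
\limsup_{t\downarrow g}\frac{\Gamma_t}{B_t-B_g}\le k(g,U(g)),\qquad k(t,u)=C\big(\psi(\lambda_t)+\1_{\mathcal D_t}(u)\big)>0 .
\]
On $\{\rho=0\}\cap Z^q$, apply Lemma \ref{lm:flux} with the process of \eqref{eq:fair} as $Y'$. On the part of $\{\rho=0\}$ outside $\bigcup_qZ^q$, the same lemma shows that the two fluxes vanish. Proposition \ref{pr:vertex}(ii) converts $dL^q$ into $dl$. It also gives $d\Lambda=|\gamma-\gamma'|\gamma^{-1}dl$ on $\{\rho=0\}$. Altogether,
\begin{equation}\label{eq:on}
\1_{\{\rho=0\}}(d\Gamma+d\Lambda)\le C_N\big(\psi(\lambda)+|\mathsf S-\mathsf S'|\big)dl .
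\end{equation}

Finally, $\Gamma_0\le C_N\eta$, and \eqref{eq:equiv} gives $\Delta\le C_N(\Gamma+\Lambda+\int\chi\,ds+\eta)$. Integrate \eqref{eq:off} and \eqref{eq:on} up to $\theta$, take expectations and use \eqref{eq:psi}.
\end{proof}

\begin{Lemma}\label{lm:bihari}
Consider a sequence of pairs of solutions as above, with the same $K$, and their clocks $A^n$ and times $\theta^n_N$. Let $D^n\ge0$ be continuous, adapted and bounded on each $[0,\theta^n_N]$. Suppose that for all $N$ and all stopping times $\theta\le\theta^n_N$,
\[
\E D^n_\theta\le\eps_{n,N}+C_N\,\E\int_0^\theta\Psi(D^n)\,dA^n,\qquad\lim_n\eps_{n,N}=0 .
\]
Then $\sup_{t\le T}D^n_t\to0$ in probability for every $T$.
\end{Lemma}

\begin{proof}
Let $f_n(v)$ be the expectation of $D^n$ at the time $\theta^n_N\wedge\inf\{t:A^n_t\ge v\}$. Since $\Psi$ is concave,
\[
f_n(v)\le\eps_{n,N}+C_N\int_0^v\Psi(f_n(s))\,ds .
\]
As $\int_{0+}dv/\Psi(v)=\infty$, Bihari's inequality gives $f_n\to0$ uniformly on $[0,N]$. The hypothesis then gives $\E D^n_\theta\to0$ uniformly in $\theta\le\theta^n_N$. Apply this to the hitting time of a fixed level. By (T4), $\sup_n\P(\theta^n_N\le T)\to0$ as $N\to\infty$, the initial value being fixed.
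\end{proof}

\subsection{Proof of Theorem \ref{th:wp}}
For two solutions of the same equation, $\mathcal E\le C\int\Delta\,dA$ and $\eta$ is arbitrary. Proposition \ref{pr:stab} and Lemma \ref{lm:bihari} give $\Delta=0$, which is pathwise uniqueness. In the stability statement, $\mathcal E$ has an additional term whose expectation tends to zero, and the same argument applies. It remains to prove existence.

\medskip\noindent\textbf{Step 1: approximate coefficients.}
Put $\varphi_n(x)=(nx-1)^+\wedge1$ and
\[
\bar\sigma^n_j(t,l)=n^2\int_{t-n^{-2}}^t\sigma_j(s^+,0,l)\,ds,\qquad
\sigma^n=\varphi_n\sigma+(1-\varphi_n)\bar\sigma^n .
\]
For $x\le2/n$ we have $|\sigma-\bar\sigma^n|\le3\omega(1/n)$, so $\sigma^n\to\sigma$ uniformly. If $\varphi_n(x)\ne\varphi_n(x')$, then $x+x'\ge1/n$, $x\wedge x'\le2/n$, and
\[
|\varphi_n(x)-\varphi_n(x')|\le5\,\frac{|x-x'|}{x+x'} .
\]
Hence $\sigma^n$ satisfies $(\mathcal H_\omega)$ with $16\omega$ in place of $\omega$. Define $\gamma^n,p^n,J^n$ from $(\sigma^n,\Sp)$, and take $n^2\ge K$.

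\medskip\noindent\textbf{Step 2: approximate solutions.}
We alternate two phases. In a \emph{ray phase}, solve the Lipschitz It\^o equation with coefficients $(\sigma^n,b)$ on the current ray until $x$ hits $0$.

In a \emph{vertex phase}, let $R$ be the reflection of the increments of $B$ from the current stopping time. Solve the Lipschitz equation $dl=\gamma^n(t,l)\,dL^R$. Put the excursion of $R$ starting at $g$ on the ray $j$ for which $U(g)\in J^n_j(g,l_g)$, and set $x=\bar\sigma^n_i(t,l)R$. The phase ends when $R=n^{-3}$. Phases do not accumulate, because $B$ is continuous.

In a vertex phase, $(R,i)$ solves a spider equation with unit volatility and spinning measure $p^n(t,l_t)$. By Proposition \ref{pr:vertex}, the flux of $x$ is
\[
\sum_j\bar\sigma^n_jp^n_j\,dL^R=\gamma^n\,dL^R=dl .
\]
Since $x\le1/n$, its volatility is $\bar\sigma^n=\sigma^n$. Its drift is $R\,\partial_t\bar\sigma^n$, which is bounded by $K$. We have thus built a solution $(X^n,l^n)$ with volatility $\sigma^n$ and spinning measure $\Sp$. Its drift is a predictable process bounded by $K$, equal to $b$ when $x^n>1/n$.

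\medskip\noindent\textbf{Step 3: passage to the limit.}
For the pair of indices $(n,n')$,
\[
\mathcal E\le C\int\Delta\,dA+2K\int\big(\1_{\{x^n\le1/n\}}+\1_{\{x^{n'}\le1/n'\}}\big)dt .
\]
By (T4) and Lemma \ref{lm:bihari}, $\Delta\to0$ locally uniformly in probability as $n,n'\to\infty$. Choose a subsequence along which the successive $\Delta$'s are almost surely summable, locally uniformly. Then $(X^n,l^n)$ converges to a continuous adapted $(X,l)$. Since $\Delta\ge\int\chi\,ds$, the pair $(g_t(x^n),i^n_t)$ is eventually constant for almost every $t$. The occupation bound in (T4) passes to the limit, and Definition \ref{def:sol}(i) follows by dominated convergence.

We check Definition \ref{def:sol}(ii). Almost surely, $l$ increases immediately after the first zero of $x$ following any rational time. Indeed, by Girsanov's theorem $x-l$ is a time-changed Brownian motion under a locally equivalent measure. Hence $x$ has no zero inside an interval on which $l$ is constant.

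In a given excursion of $x$, choose $t$ such that $(g_t(x^n),i^n_t)=(g,j)$ for large $n$. Then $x_g=0$ and $l$ is constant on $[g,t]$, so the excursion starts at $g$. Moreover $g\in\M$, and $U(g)$ lies in $[P_{j-1},P_j](g,l_g)$.

Finally, apply \eqref{eq:fair} with $k(t,u)=\sum_{j=0}^I\1_{\{u=P_j(t,l_t)\}}$. This gives a nonnegative martingale starting from $0$. So almost surely no mark equals an endpoint, and $U(g)\in J_j(g,l_g)$.\qed

\section{Equality of the strong and weak value functions}\label{sec:value}

We use the following result of Martinez and Ohavi \cite[Theorem 3.1]{MO}. For deterministic bounded coefficients which are Lipschitz in $(t,x,l)$, with $\sigma_i$ and $\Sp_i$ bounded below by a positive constant, the martingale problem \eqref{eq:mp} has exactly one solution in law. Under $(\mathcal H)$ this applies to each constant relaxed action $a$. We denote the resulting law by $\mathbb Q^a_\xi$.

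\begin{proof}[Proof of Theorem \ref{th:value}]
Elementary strong controls define admissible rules, which gives one inequality. For the other, fix an admissible rule, starting at time $0$ without loss of generality. Choose $K$ with $K^{-1}\le\sigma_i\le K$. Extend the data constantly in time after $T$, and continue the rule with a constant action.

Theorem \ref{th:wp} does not allow an arbitrary volatility control to be approximated in measure. We therefore first remove the volatility by a time change.

\medskip\noindent\textbf{Step 1: change of clock.}
Use $s=\langle x\rangle_t$ as the new time, and let $\tau_s$ be the old time. Keep the same letters for the time-changed processes, and write $(\mu_s,\nu_s)$ for the action. There is a Brownian motion $W$ such that
\begin{equation}\label{eq:clock}
dx=dW+\tilde b_i(\tau,x,l,\mu)\,ds+dl,\quad
d\tau=c_i(\tau,x,l,\mu)\,ds,\quad
dL^{x^j}=\Sp_j(\tau,l,\nu)\,dl .
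\end{equation}
Here $c_i=1/\sigma_i^2$ and $\tilde b_i=b_ic_i$ are bounded, Lipschitz in $(\tau,x,l)$ and continuous in $\mu$. The clock $\tau$ reaches $T$ by the time $T'=K^2T$.

\medskip\noindent\textbf{Step 2: construction of the marks.}
By Lemma \ref{lm:germ} and time reversal, $|s-g|=o(W_s-W_g)$ on both sides of every local minimum $g$ of $W$. By Girsanov's theorem, the same holds for $\tilde W=W+\int\tilde b\,ds$. So $W$ and $\tilde W$ have the same set $\M$ of local minima. Since $x$ is the reflection of $x_0+\tilde W$, its excursions start exactly at the $g\in\M$ with $x_g=0$, and $x_s\sim W_s-W_g$ there.

Add independent marks $V$ as in Lemma \ref{lm:marks}, and write $\mathsf S_s=\Sp(\tau_s,l_s,\nu_s)$. Put $U(g)=V(g)$ if $x_g>0$. If an excursion on the ray $j$ starts at $g$, put
\[
U(g)=\sum_{k<j}\mathsf S_k(g)+\mathsf S_j(g)V(g).
\]

We claim that $(W,U)$ is a marked Brownian motion. Split $R^q=Y^0+\dots+Y^I$ according to the starting point $g$ of each excursion. The excursion goes to $Y^0$ if $x_g>0$, and to $Y^j$ if $x$ leaves on the ray $j$ at time $g$.

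Let $D=Z^q\cap\{x=0\}$. By Lemma \ref{lm:flux}, the flux of $Y^0$ does not charge $D$, and $dL^{Y^j}=\1_D\mathsf S_j\,dl$ for $j\ge1$. These fluxes add up to $dL^q$, so
\[
dL^{Y^0}=\1_{D^c}\,dL^q,\qquad dL^{Y^j}=\1_D\mathsf S_j\,dL^q .
\]
Given a test function $f(s,u)$, apply Lemma \ref{lm:marks} to $Y^0$ with $f$, and to $Y^j$ with $f(s,\sum_{k<j}\mathsf S_k+\mathsf S_jv)$. The sum is \eqref{eq:fair} for $U$, which proves the claim. By construction, $(X,l)$ solves the spider equation with unit volatility driven by $(W,U)$.

\medskip\noindent\textbf{Step 3: step controls.}
On $[0,T']$, choose predictable step processes $(\mu^n,\nu^n)$ such that $\mu^n\to\mu$ in $ds\,d\P$-measure and $\nu^n\to\nu$ in $dl\,d\P$-measure. We take them on deterministic grids, with finitely many values, all finitely supported.

For each $n$, the system \eqref{eq:clock} with this control has a solution $(X^n,l^n,\tau^n)$ driven by $(W,U)$. To see this, first replace $\tau_s$ in the coefficients by $\tau_{(s-\delta)^+}$, and solve on successive intervals of length $\delta$ by Theorem \ref{th:wp}. For two delays $\delta,\delta'$, the process $\tilde\Delta=\Delta+|\tau-\tau'|$ satisfies
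\[
\mathcal E\le C\int(\tilde\Delta+\delta+\delta')\,dA,\qquad
|\tau-\tau'|\le C\Delta+C\int(\tilde\Delta+\delta+\delta')\,ds .
\]
The second bound uses $\int\chi\,ds\le\Delta$. By Proposition \ref{pr:stab}, Lemma \ref{lm:bihari} applies to $\tilde\Delta$. So the clocks converge as $\delta\to0$, and the stability part of Theorem \ref{th:wp} identifies the limit as a solution.

The same two inequalities compare $(X^n,l^n,\tau^n)$ with $(X,l,\tau)$. The delay terms are replaced by the errors due to the change of control, evaluated along $(X,l,\tau)$, and these tend to zero in mean. Hence, in probability, $(X^n,\tau^n)\to(X,\tau)$ uniformly and $l^n\to l$ in total variation.

In the new clock, the total reward is
\[
\int_0^{\tau^{-1}(T)}(h_ic_i\,ds+h_0\,dl)+\Phi(X_{\tau^{-1}(T)},l_{\tau^{-1}(T)}).
\]
The clocks have slopes bounded below, so the rewards converge in probability. They are bounded in $L^2$ by (T4), so their expectations converge.

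We now return to real time. It suffices to treat a rule whose action lies in a finite set $\mathfrak A$ of finitely supported relaxed actions, and changes only when $\langle x\rangle$ crosses a grid $0=s_0<\dots<s_N=T'$.

\medskip\noindent\textbf{Step 4: chattering.}
For $a=(\mu,\nu)\in\mathfrak A$, choose $1$-periodic step functions $\beta^a_i$ and $\vartheta^a$ whose distributions over one period are $\mu^i$ and $\nu$. Let $a^{(m)}$ be the control
\[
\beta_i=\beta^a_i(mt),\qquad\vartheta=\vartheta^a(ml_t).
\]
It switches at deterministic times and at hitting times of $l$, so it is elementary.

Let $\xi_m\to\xi$, and take any solutions of \eqref{eq:mp} from $\xi_m$ under $a^{(m)}$, or under $a$. We claim that $(X,l,\langle x\rangle,\mathcal R)$ converges in law to the same quadruple under $\mathbb Q^a_\xi$.

By (T4), the sequence is tight and its limits spend no time at the vertex. Along uniformly convergent paths with such a limit, the $dt$-integrals in \eqref{eq:mp} and in $\mathcal R$ converge to their $\mu$-averages. The $dl$-integrals converge to their $\nu$-averages, as one sees by using $l$ as the variable of integration. By uniform integrability, every limit solves \eqref{eq:mp} for the action $a$. Uniqueness in law proves the claim.

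\medskip\noindent\textbf{Step 5: removing the extra randomness.}
Put $v_N(t,X,l)=\Phi(X,l)$ and
\[
v_k(\xi)=\max_{a\in\mathfrak A}\E^{\mathbb Q^a_\xi}\big[\mathcal R_\theta+v_{k+1}(\theta,X_\theta,l_\theta)\big].
\]
Here $\theta$ is the time at which $\langle x\rangle$ has increased by $s_{k+1}-s_k$, or $T$ if this is earlier. Since $\langle x\rangle$ has slope bounded below, Step 4 shows that the $v_k$ are continuous. They are bounded by (T4).

Condition the rule of Step 3 at the start of each stage. Uniqueness in law also holds for the stopped martingale problem, by concatenation \cite[Section 6.1]{SV}. Hence the expected reward of this rule is at most $v_0(\xi)$.

On the canonical noise, consider the following elementary control. At the start of stage $k$, choose the first maximizer $a$ for the current state, and use $a^{(m)}$ during the stage. Given the past, the conditional expectation of the stage reward plus $v_{k+1}$ differs from $v_k$ by a bounded error. By Step 4, this error tends to zero as $m\to\infty$, uniformly for states in a compact set. The states are tight uniformly in $m$. Summing over the stages, the expected reward tends to $v_0(\xi)$.
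\end{proof}

\begin{proof}[Proof of Corollary \ref{cr:dpp}]
Under an elementary strong control, the conditional law of the future given the noise up to time $s$ is an admissible rule. By the dynamic programming principle and the continuity of $u$ proved in \cite{Oh}, the process $\mathcal R_s+u(s,X_s,l_s)$ is a continuous supermartingale. Therefore
\[
\E[\mathcal R_T+\Phi(X_T,l_T)]\le\E[\mathcal R_\theta+u(\theta,X_\theta,l_\theta)]\le u(\xi).
\]
Take the supremum and apply Theorem \ref{th:value}.
\end{proof}

\section{On the necessity of the Dini condition}\label{sec:dini}

In this section $\omega$ is as in Theorem \ref{th:dini}. By concavity,
\begin{equation}\label{eq:conc}
|\omega(x)-\omega(x')|\le2\big(\omega(x+x')-\omega(0)\big)\frac{|x-x'|}{x+x'} .
\end{equation}
If $\omega$ satisfies the Dini condition, then $\omega(0)=0$ and $\sigma=\sqrt{1+\beta\omega}$ satisfies $(\mathcal H_\omega)$ with alternative (a). So Theorem \ref{th:wp} gives part (i). From now on assume that $\int_0^1\omega(r)\,dr/r=\infty$.

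\begin{Proposition}\label{pr:sing}
Let $(X,l)$ and $(X',l')$ be $\beta$-spiders in the same filtration, for the same $\beta$. Suppose that $d\langle x-x'\rangle\ge c_0\,\omega(x')^2dt$ for some $c_0>0$. Then neither $dl$ nor $dl'$ charges $\{x=x'=0\}$.
\end{Proposition}

\begin{proof}
Put $z=x-x'$, $\rho=x+x'$ and $s(\rho)=\int_0^\rho\omega$. Then $\rho\omega(\rho)/2\le s(\rho)\le\rho\omega(\rho)$. Consider
\[
G(z,s)=z\arctan\frac zs-\frac s2\log\Big(1+\frac{z^2}{s^2}\Big).
\]
We have $0\le G\le\frac\pi2|z|$, $\partial_zG=\arctan(z/s)$ and $\partial_sG=-\frac12\log(1+z^2/s^2)$. The Hessian of $G$ is the nonnegative form
\[
\frac s{s^2+z^2}\Big(dz-\frac zs\,ds\Big)^2 .
\]

Apply It\^o's formula to $G(z,s(\rho+\eps))$, using $ds=\omega\,d\rho+\frac12\dot\omega\,d\langle\rho\rangle$. With $\omega$ evaluated at $\rho+\eps$, we have $|\partial_sG|\le\log(1+2/\omega)$. So the coefficients of $dz$ and $d\rho$ are bounded uniformly in $\eps$.

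Let $\ell^y$ be the local time of $\rho$ at level $y$. Since $\E\ell^y_T\le2\E\rho_T$, the occupation formula bounds the expected absolute value of the term containing $\dot\omega$ by
\[
C\int_0^\infty\log\Big(1+\frac2{\omega(y)}\Big)\dot\omega(y)\,dy\le C\int_0^1\log\Big(1+\frac2w\Big)dw<\infty .
\]
The Hessian term therefore has bounded expectation. Letting $\eps\to0$, Fatou's lemma gives
\begin{equation}\label{eq:finite}
\E\int_0^T\1_{\{\rho>0\}}\frac s{s^2+z^2}\,Q\,dt<\infty,\qquad Q=q_{zz}-2vq_{z\rho}+v^2q_{\rho\rho}.
\end{equation}
Here $v=z\omega(\rho)/s(\rho)$, and the $q$'s are the densities of the brackets of $(z,\rho)$.

We bound $Q$ from below. We have $|z|/\rho\le|v|\le2$ and $q_{zz}+q_{\rho\rho}\ge4$. Hence
\[
\tfrac12q_{zz}+v^2q_{\rho\rho}\ge\tfrac12v^2 .
\]
Also $q_{z\rho}=\beta(\omega(x)-\omega(x'))$. By \eqref{eq:conc}, there is $\rho_0>0$ such that $2|vq_{z\rho}|\le v^2/4$ when $\rho\le\rho_0$. Finally, either $|z|\ge\rho/2$, or $x'\ge\rho/4$ and then $\omega(x')\ge\omega(\rho)/4$. For $\rho\le\rho_0$ these facts give
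\[
Q\ge\tfrac12c_0\,\omega(x')^2+\tfrac14v^2\ge c\Big(\omega(\rho)^2+\frac{z^2}{\rho^2}\Big)\ge c\,\frac{s^2+z^2}{\rho^2}.
\]
So the integrand in \eqref{eq:finite} is at least $c\,\omega(\rho)/(2\rho)$ there. Since $q_{\rho\rho}\le8$, the occupation formula yields
\[
\int_0^{\rho_0}\frac{\omega(y)}y\,\ell^y_T\,dy<\infty\quad\text{almost surely.}
\]
The map $y\mapsto\ell^y_T$ is right-continuous and the Dini integral diverges. Hence
\[
0=\ell^0_T=2\int_0^T\1_{\{\rho=0\}}(dl+dl').\qedhere
\]
\end{proof}

The next inequality is due to Tsirelson \cite{Ts}; see also \cite{BEKSY}. We recall its short proof.

\begin{Lemma}\label{lm:ts}
For two $\beta$-spiders in the same filtration,
\[
\E\,d(X_T,X'_T)\ge\frac{I-2}I\,\E\int_0^T\big(\1_{\{x'>0\}}dl+\1_{\{x>0\}}dl'\big).
\]
\end{Lemma}

\begin{proof}
Consider the finite variation part of $|x^j-x'^j|$. It is nonnegative on $\{x\wedge x'>0\}$ by Tanaka's formula, and on $\{x=x'=0\}$ because it is a flux there. On $\{x=0<x'\}$ it equals $-dl/I$ for $j=i'$, and $dl/I$ for the other $I-1$ indices. The remaining case is symmetric. Sum over $j$.
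\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dini}(ii)]
Let $\mathcal K_0$ be the set of $\beta$ for which the given space carries a $\beta$-spider, and choose one, $X^\beta$, for each. Put $\eps_0=\frac13\sqrt{2T/\pi}$. By separability, $\mathcal K_0$ is a countable union of sets on each of which $\E\,d(X^\beta_T,X^{\beta'}_T)\le\eps_0$.

Suppose that $\mathcal K_0$ is not meagre. Then one of these sets is dense in a ball of $\mathcal K$. We can therefore find $\beta\in\mathcal K$, $\delta>0$, and elements $\beta_n,\beta'_n$ of this set, such that
\[
\|\beta_n-\beta\|_\infty\to0,\qquad\|\beta'_n-\beta-\delta\cos(n\,\cdot)\|_\infty\to0 .
\]
Let $X_n,X'_n$ be the corresponding spiders, and let $q_n,q'_n\in[1,2]$ be their squared volatilities. The Kunita--Watanabe inequality gives
\begin{equation}\label{eq:kw}
d\langle x_n-x'_n\rangle\ge\big(\sqrt{q_n}-\sqrt{q'_n}\big)^2dt\ge\tfrac18(q_n-q'_n)^2dt .
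\end{equation}

By (T4), a subsequence of the pairs converges in law, together with their local times and brackets. All moments are bounded, so the martingale and bracket identities pass to the limit in the joint filtration. By the Riemann--Lebesgue lemma, both limits $X,X'$ are $\beta$-spiders. Moreover
\[
q'_n-q_n=\beta\big(\omega(x'_n)-\omega(x_n)\big)+\delta\cos(nt)\,\omega(x'_n)+o(1).
\]
Expanding the square in \eqref{eq:kw} and integrating over any time interval, we find in the limit
\[
d\langle x-x'\rangle\ge\frac{\delta^2}{16}\,\omega(x')^2dt .
\]
We also have $\E\,d(X_T,X'_T)\le\eps_0$.

Each radial part is a reflected Brownian motion run with a clock at least $t$, so $\E l_T$ and $\E l'_T$ are at least $\sqrt{2T/\pi}$. Since $I\ge3$, Proposition \ref{pr:sing} and Lemma \ref{lm:ts} give
\[
\E\,d(X_T,X'_T)\ge\tfrac13\,\E(l_T+l'_T)\ge2\eps_0 .
\]
This is a contradiction.
\end{proof}

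\appendix
\section{Some tools from stochastic calculus and analysis}

Facts (T1)--(T4) are standard consequences of \cite[Chapter VI]{RY}. In (T1)--(T3), $Y\ge0$ is a continuous semimartingale.

\smallskip\noindent\textbf{(T1)} If $Y'\ge Y$ is a continuous semimartingale, then $dL^Y\le dL^{Y'}$ on $\{Y'=0\}$. Indeed, the flux of $Y'-Y$ is nonnegative.

\smallskip\noindent\textbf{(T2)} (Balayage formula, \cite[Theorem VI.4.2]{RY}.) For bounded predictable $k$ and $g_t=g_t(Y)$,
\[
d(k_{g_t}Y_t)=k_{g_t}\1_{\{Y_t>0\}}\,dY_t+k_t\,dL^Y_t .
\]

\smallskip\noindent\textbf{(T3)} Let $Y=\sum_jY^j$ be a finite sum of nonnegative continuous adapted processes with $Y^jY^k=0$ for $j\ne k$. Then each $Y^j$ is a semimartingale, $dY^j=\1_{\{Y^j>0\}}dY+dL^{Y^j}$, and $\sum_jL^{Y^j}=L^Y$. To see this, let $\eps\to0$ in the nondecreasing process $(Y^j-\eps)^+-\int\1_{\{Y^j>\eps\}}dY$.

\smallskip\noindent\textbf{(T4)} Let $X$ be continuous in $\mathcal N$. Suppose that its radial part is the Skorokhod reflection, with pushing term $l$, of an It\^o process with volatility in $[K^{-1},K]$ and drift bounded by $K$. On any interval, the oscillations of $X$ and $l$ are bounded by a constant times that of the It\^o process. Hence $(X,l)$ is locally H\"older of every order below $1/2$. Its increments satisfy moment bounds depending only on $K$ and $T$, which imply tightness. Tanaka's formula and the occupation formula also give
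\[
\E\int_0^T\1_{\{x_t\le\eps\}}\,dt\le C(K,T)\,\eps .
\]

\begin{Lemma}\label{lm:mod}
Let $\omega\ge0$ be nondecreasing with $\int_0^1\omega(r)\,dr/r<\infty$. There is a smooth nondecreasing $\tilde\omega\ge\max(\omega,\sqrt r)$ on $(0,1]$ which satisfies the Dini condition and is such that $\tilde\omega(r)/\sqrt r$ is nonincreasing and
\[
r|\partial_r\tilde\omega|+r^2|\partial_r^2\tilde\omega|\le C\tilde\omega .
\]
If $\omega=O(r^\alpha)$, then $\tilde\omega=O(r^{\alpha\wedge1/3})$.
\end{Lemma}

\begin{proof}
Take
\[
\tilde\omega(r)=\sqrt r+\int_0^\infty\frac{\sqrt{rs}}{r+s}\,\omega(s\wedge1)\frac{ds}s
=\sqrt r+\int_0^\infty\frac{\sqrt v}{1+v}\,\omega(rv\wedge1)\frac{dv}v .
\]
The first expression gives the derivative bounds and the monotonicity of $\tilde\omega/\sqrt r$. The second gives the other properties. For the Dini condition, use
\[
\int_0^1\omega(rv\wedge1)\frac{dr}r\le C(1+\log^+v).\qedhere
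\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBKM} M. Barlow, K. Burdzy, H. Kaspi and A. Mandelbaum, Variably skewed Brownian motion, \emph{Electron. Commun. Probab.} 5 (2000).

\bibitem{BEKSY} M. Barlow, M. \'Emery, F. Knight, S. Song and M. Yor, Autour d'un th\'eor\`eme de Tsirelson sur des filtrations browniennes et non browniennes, \emph{S\'eminaire de Probabilit\'es XXXII}, Springer, 1998.

\bibitem{BPY} M. Barlow, J. Pitman and M. Yor, On Walsh's Brownian motions, \emph{S\'eminaire de Probabilit\'es XXIII}, Springer, 1989.

\bibitem{BZZ} E. Bayraktar, J. Zhang and X. Zhang, Walsh spider diffusions as time changed multi-parameter processes, \emph{Stochastic Process. Appl.} 188 (2025), 104672.

\bibitem{BP} A. Bobrowski and A. Pilipenko, Analytic and stochastic description of Brownian motions on star graphs, arXiv:2511.20039.

\bibitem{DE} A. Dvoretzky and P. Erd\H os, Some problems on random walk in space, \emph{Proc. Second Berkeley Symposium}, 1951.

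\bibitem{ENJ} N. El Karoui, D. Nguyen and M. Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, \emph{Stochastics} 20 (1987).

\bibitem{FS} M. Freidlin and S.-J. Sheu, Diffusion processes on graphs: stochastic differential equations, large deviation principle, \emph{Probab. Theory Related Fields} 116 (2000).

\bibitem{Ha} H. Hajri, Stochastic flows related to Walsh Brownian motion, \emph{Electron. J. Probab.} 16 (2011).

\bibitem{HR} H. Hajri and O. Raimond, Stochastic flows on metric graphs, \emph{Electron. J. Probab.} 19 (2014).

\bibitem{HS} J. M. Harrison and L. A. Shepp, On skew Brownian motion, \emph{Ann. Probab.} 9 (1981).

\bibitem{IKPY} T. Ichiba, I. Karatzas, V. Prokaj and M. Yan, Stochastic integral equations for Walsh semimartingales, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 54 (2018).

\bibitem{KY} I. Karatzas and M. Yan, Semimartingales on rays, Walsh diffusions, and related problems of control and stopping, \emph{Stochastic Process. Appl.} 129 (2019).

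\bibitem{LR} Y. Le Jan and O. Raimond, Flows associated to Tanaka's SDE, \emph{ALEA} 1 (2006).

\bibitem{Li} G. M. Lieberman, Regularized distance and its applications, \emph{Pacific J. Math.} 117 (1985).

\bibitem{MO} M. Martinez and I. Ohavi, Martingale problem for a Walsh spider process with spinning measure selected from its own local time, \emph{Electron. J. Probab.} 30 (2025); arXiv:2310.19354.

\bibitem{Oh} I. Ohavi, Stochastic scattering control of spider diffusion governed by an optimal diffraction probability measure selected from its own local time, arXiv:2501.18057. Revised under the title \emph{Stochastic scattering control of Walsh spider diffusions and nonlinear local time Kirchhoff conditions}.

\bibitem{OR} Y. Ouknine and M. Rutkowski, Local times of functions of continuous semimartingales, \emph{Stochastic Anal. Appl.} 13 (1995).

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

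\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem{Ts} B. Tsirelson, Triple points: from non-Brownian filtrations to harmonic measures, \emph{Geom. Funct. Anal.} 7 (1997), 1096--1142.

\bibitem{VW} M. Vidmar and J. Warren, Stationary local random countable sets over the Wiener noise, arXiv:2212.06003.

\bibitem{Wal} J. B. Walsh, A diffusion with a discontinuous local time, \emph{Ast\'erisque} 52--53 (1978).

\bibitem{War} J. Warren, Splitting: Tanaka's SDE revisited, arXiv:math/9911115.

\end{thebibliography}

\end{document}
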